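# How Many Outputs Can a Transformer Generate Stably? The Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer, Michelessa, Chaux and Tan (2026) bound the logarithm of the number of sequences that a transformer of dimension $d$ and precision $\varepsilon$ can output. Their bound has order $m\ln(1/\varepsilon)$ for prompts of length $m$. Under a Wasserstein precision assumption, it has order $\varepsilon^{-d}\ln(1/\varepsilon)$ for prompts of any length. We count the sequences whose generation survives errors of size $\varepsilon$ in the final embedding, and derive the bounds from the architecture itself. We prove that (i) the logarithm of their number is $O(\min\{m,\varepsilon^{-2/3}\}\ln(1/\varepsilon))$ at every output length, (ii) the exponent $2/3$ is optimal, already for two layers, and (iii) masked attention lowers the bound to a polylogarithmic one, which is also attained. For the original notion of accessibility and the original architecture, we prove exponential decay of the accessible proportion without the Wasserstein assumption.

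## 1 Introduction

A few optimized prompt vectors can make a frozen transformer reproduce a long text, but this ability ends abruptly at some length (Kuratov et al., 2025). Meyer et al. (2026) explain the threshold by counting. For embedding dimension $d$, radius $r$ and precision $\varepsilon$, their Theorems 4.6 and 4.10 bound the number of accessible sequences by

$$
\Big(1+\frac{2r}{\varepsilon}\Big)^{dm}
\qquad\text{and}\qquad
\Big(e+\frac{e(2r)^q}{\varepsilon^q}\Big)^{(1+2r/\varepsilon)^d}.
$$

The first bound is for prompts of length $m$. The second is for all lengths, and assumes that the model is constant on the cells of a net for the Wasserstein distance $W_q$. Both count distinguishable prompts. Theoretical lower bounds are left open.

We instead count what attention can read from a prompt along one generation. This gives the following results.

- **The exponent $d$ becomes $2/3$.** At any prompt length, at most $\exp(C\varepsilon^{-2/3}\ln(1/\varepsilon))$ sequences of a given length are stably accessible (Theorem 4.1). Without positional encodings, this holds for all prompt lengths together (Theorem 4.4).
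- **The exponent $2/3$ is optimal.** For every $\theta<2/3$, one fixed two-layer transformer stably generates $\exp(c\varepsilon^{-\theta})$ sequences for all small $\varepsilon$ (Theorem 5.1).
- **The mask changes the answer.** For masked attention with key dimension $s$, the optimal bound on the logarithm of the count has order $L^{s+1}/(\ln L)^s$, where $L=\ln(1/\varepsilon)$ (Theorems 4.3 and 5.3).
- **Exponential decay needs no Wasserstein assumption.** Under the original definition, in the architecture of Meyer et al. with standard normalization, the count over all prompt lengths is polynomial in the output length (Theorem 4.7).

Section 2 rewrites a transformer in terms of moments, and Section 3 defines stable accessibility. Upper bounds are proved in Section 4. Lower bounds are stated in Section 5 and proved in the appendices.

**Remark 1.1 (Scope).** Stable accessibility places the precision requirement on the final embedding. It is more restrictive than the original definition, which places it on the prompt. The original definition alone admits no bound independent of the output length (Remark 4.8). Our constants depend on the model and can be very large, so we claim no numerical improvement for particular pretrained models.

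### 1.1 Related Works

**Accessible Sequences.** The closest work is Meyer et al. (2026), from which we take the problem and the architecture. Meyer et al. (2025) apply related packing arguments to prompt tuning. Yu et al. (2026) prove limitations of very short and very long hard prompts. We know of no earlier determination of the optimal exponent of the precision.

**Continuity and Margins.** Hahn (2020) showed that one token among $M$ has influence $O(1/M)$ on unmasked soft attention. Pasten et al. (2025) prove continuity for decoders and study sequences predicted with a fixed margin. Our stability condition is of the same kind, and Lemma 2.5 is an estimate of Hahn's type. Ahvonen et al. (2026) prove eventual periodicity for a model of encoder–decoder transformers. A simple periodicity argument also appears in our Section 4.3.

**Compressing a Context.** Replacing an average by a sample of $O(\varepsilon^{-2})$ terms is Maurey's method (Pisier, 1981). Izzo et al. (2025) simulate long transformer inputs by inputs of this length. Liberty et al. (2026) give coresets of size $O(\varepsilon^{-1})$ for one head with fixed keys and values. Polynomial expansions of attention are also standard (Alman and Song, 2023; He and Yu, 2026).

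Without a mask, the keys and values of the prompt change with each generated token. Our main step handles this by combining a sample with a record of how its error evolves. The matching construction uses the Fourier representation of Barron (1993). The masked rate is the entropy rate of entire functions of exponential type (Kolmogorov and Tikhomirov, 1959).

**Transformers over the Reals.** Dooley et al. (2026) bound the VC dimension of real-valued transformers. Hanneke et al. (2026) give a combinatorial condition for polynomial growth of the number of autoregressive generations. Theorem 4.7 is a short application of related tools.

### 1.2 Notations

The vocabulary is $\mathcal V$, with $|\mathcal V|\ge2$. We write $[M]=\{1,\dots,M\}$ and $u_+=\max(u,0)$, and $\mathbf e_i$ is a canonical basis vector. The norm $\|\cdot\|$ is the entrywise supremum norm, and $B(\mathbf x,r)$ is its open ball. Throughout, $0<\varepsilon\le1/16$ and $L=\ln(1/\varepsilon)$.

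Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the transformer and its radius. They may change from line to line, but do not depend on $\varepsilon$, the prompt length $m$ or the output length $n$.

## 2 The Transformer Architecture

### 2.1 Standard Transformers

**Definition 2.1 (Transformer Layer).** A layer maps columns $\mathbf y_1,\dots,\mathbf y_M\in\mathbb R^d$ to $\mathbf y_1'',\dots,\mathbf y_M''$, where

$$
\mathbf y_i'=\mathbf y_i+\sum_h\mathbf W_{\mathrm o}^h
\frac{\sum_{j\in J_i}e^{\langle\mathbf q_i^h,\mathbf k_j^h\rangle}\mathbf v_j^h}{\sum_{j\in J_i}e^{\langle\mathbf q_i^h,\mathbf k_j^h\rangle}},
\qquad
\mathbf y_i''=\mathbf y_i'+\operatorname{MLP}(\operatorname{Norm}(\mathbf y_i')).
$$

For each head $h$, the vectors $\mathbf q_i^h,\mathbf k_i^h\in\mathbb R^s$ and $\mathbf v_i^h\in\mathbb R^{s'}$ are linear images of $\operatorname{Norm}(\mathbf y_i)$. The MLP is a ReLU network with one hidden layer. Attention is *unmasked* if $J_i=[M]$ and *masked* if $J_i=[i]$.

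We assume that $\operatorname{Norm}$ is bounded and Lipschitz. This holds for RMSNorm, $\mathbf x\mapsto\mathbf x/\sqrt{\eta+\|\mathbf x\|_2^2/d}$ with $\eta>0$, and for LayerNorm with the same stabilizer. Meyer et al. require only boundedness.

**Definition 2.2 (Transformer with Soft Prompts).** A transformer consists of $l$ layers, all masked or all unmasked, matrices $\mathbf E\in\mathbb R^{d\times|\mathcal V|}$ and $\mathbf F\in\mathbb R^{|\mathcal V|\times d}$, and a bounded sequence of positional encodings $\mathbf p_i\in\mathbb R^d$.

A prompt is a matrix $\mathbf X=[\mathbf x_1,\dots,\mathbf x_m]$ with $\|\mathbf X\|<r$. Its own positional encodings are absorbed in $\mathbf X$. For $\mathbf t=(t_1,\dots,t_n)\in\mathcal V^n$, set $\mathbf x_{m+j}=\mathbf E\mathbf e_{t_j}+\mathbf p_{m+j}$. The *final embedding* $\mathbf z_j=\mathbf z_j(\mathbf X,\mathbf t)$ is the last column of the last layer on input $[\mathbf x_1,\dots,\mathbf x_{m+j}]$. The logits for token $j+1$ are $\mathbf F\mathbf z_j$.

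We call a transformer *plain* if it is unmasked and all $\mathbf p_i$ vanish. This is the architecture in Appendix A of Meyer et al. (2026).

### 2.2 Transformers as Moment Maps

Attention sees its context only through moments of the keys and values. We collect these moments in a *state* $\mathbf S$. The next lemma is proved in Appendix A.

**Lemma 2.3 (Moment Representation).** For every transformer, there are a countable set $\mathcal I$ partitioned into $l$ layers, weights $\omega_a>0$ with $\sum_{a\in\mathcal I}\omega_a<\infty$, and maps

$$
\phi:\mathbb R^d\times\ell^\infty(\mathcal I)\to\ell^\infty(\mathcal I),\qquad G:\mathbb R^d\times\ell^\infty(\mathcal I)\to\mathbb R^d
$$

with the following properties.

(a) $G$ is Lipschitz, $|\phi_a|\le\omega_a$, and
$$|\phi_a(\mathbf x,\mathbf S)-\phi_a(\mathbf x',\mathbf S')|\le\omega_a\big(\|\mathbf x-\mathbf x'\|+\|\mathbf S-\mathbf S'\|\big).$$

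(b) $\phi$ is *triangular*: its coordinates in layer $\ell$ depend on $\mathbf S$ only through layers below $\ell$.

(c) On input $[\mathbf x_1,\dots,\mathbf x_M]$, column $i$ of the last layer is $G(\mathbf x_i,\mathbf S_i)$, where the states are the unique solution of
$$\mathbf S_i=\frac1{|J_i|}\sum_{j\in J_i}\phi(\mathbf x_j,\mathbf S_j),\qquad i\in[M].$$
In the unmasked case, all $\mathbf S_i$ are equal.

(d) For $0<\delta\le1/16$, there is a set $\mathcal I_\delta$ of $O\big((\ln(1/\delta)/\ln\ln(1/\delta))^s\big)$ indices such that changing $\mathbf S$ outside $\mathcal I_\delta$ changes $\phi$ and $G$ by at most $C\delta$.

**Lemma 2.4 (Stability of Fixed Points).** A triangular $\Lambda$-Lipschitz map $\Psi$ on $\ell^\infty(\mathcal I)$ has a unique fixed point $\mathbf S$. Every $\mathbf S'$ satisfies
$$\|\mathbf S'-\mathbf S\|\le(1+\Lambda)^l\,\|\mathbf S'-\Psi(\mathbf S')\|.$$

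*Proof.* The fixed point is determined layer by layer. Let $\Delta_\ell$ be the supremum of $|S'_a-S_a|$ over the first $\ell$ layers, with $\Delta_0=0$. Triangularity gives $\Delta_\ell\le\|\mathbf S'-\Psi(\mathbf S')\|+\Lambda\Delta_{\ell-1}$. Iterate this inequality. ∎

Let $\mathbf S^j$ be the state of the last column after $j$ generated tokens, so that $\mathbf z_j=G(\mathbf x_{m+j},\mathbf S^j)$.

**Lemma 2.5 (Continuity and Drift).** For fixed $\mathbf t$, each $\mathbf z_j$ is $C$-Lipschitz in $\mathbf X$. Moreover,
$$\|\mathbf S^{j+1}-\mathbf S^j\|\le\frac{C}{m+j+1}.\tag{1}$$

*Proof.* Replace $\mathbf X$ by $\mathbf X'$, and let $\Delta_\ell$ be the supremum of the changes in the first $\ell$ layers of all states. Lemma 2.3(a)–(c) gives $\Delta_\ell\le C(\|\mathbf X-\mathbf X'\|+\Delta_{\ell-1})$. The first claim follows because $G$ is Lipschitz.

Put $M=m+j$. In the masked case, $\mathbf S^{j+1}-\mathbf S^j=(\phi(\mathbf x_{M+1},\mathbf S^{j+1})-\mathbf S^j)/(M+1)$, which gives (1). In the unmasked case, $\mathbf S^j$ is the fixed point of $\Psi_M=\frac1M\sum_{i\le M}\phi(\mathbf x_i,\cdot)$. Since $\|\Psi_{M+1}-\Psi_M\|\le C/(M+1)$ everywhere, Lemma 2.4 applied to $\Psi_M$ and $\mathbf S'=\mathbf S^{j+1}$ gives (1). ∎

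## 3 Precision in the Embedding Space

Fix an order on $\mathcal V$ to break ties. Greedy decoding then partitions $\mathbb R^d$ into cells $\mathcal E_t=\{\mathbf z:\operatorname{argmax}\mathbf F\mathbf z=t\}$. Meyer et al. (2026, Definition 4.1) call $\mathbf t$ *accessible* if all prompts in some ball of radius $\varepsilon/2$ generate it. We impose the ball condition where each token is selected.

**Definition 3.1 (Stably Accessible Sequence).** A sequence $\mathbf t\in\mathcal V^n$ is *stably accessible* at precision $\varepsilon$ with prompt length $m$ if some prompt $\mathbf X$ of length $m$ satisfies
$$B\big(\mathbf z_j(\mathbf X,\mathbf t),\varepsilon/2\big)\subset\mathcal E_{t_{j+1}}\qquad\text{for }0\le j<n.$$
We write $N_m(n,\varepsilon)$ for the number of such sequences, and $N(n,\varepsilon)$ for the number that are stably accessible with some prompt length.

Equivalently, every implementation that computes final embeddings with error below $\varepsilon/2$ generates $\mathbf t$ from $\mathbf X$. By Lemma 2.5, all prompts within distance $c\varepsilon$ of $\mathbf X$ then generate $\mathbf t$. Our lower bounds therefore also hold for the original definition, at precision $c\varepsilon$.

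**Remark 3.2 (Sampling).** Suppose that sampling at temperature $T$ produces $\mathbf t$ with probability at least $2/3$. At every step, the logit of the chosen token then exceeds all others by at least $T\ln2$. So $\mathbf t$ is stably accessible for every $\varepsilon\le T\ln2/\max_t\|\mathbf F_{t,:}\|_1$. Our upper bounds thus limit reliable copying by sampling, even in exact arithmetic.

## 4 Counting the Accessible Sequences

### 4.1 Finite Prompt Length

**Theorem 4.1.** For every transformer, there is a constant $C$ such that, for all $m$, $n$ and $\varepsilon$,
$$\ln N_m(n,\varepsilon)\le C\min\{m,\varepsilon^{-2/3}\}\ln(1/\varepsilon).$$

The proof describes a generation by $K$ sampled prompt columns and a list of corrections. The sampling error, of order $K^{-1/2}$, is much larger than $\varepsilon$. However, its total variation over the whole generation is also of order $K^{-1/2}$. It can therefore be tracked with $O(K^{-1/2}/\varepsilon)$ corrections, and the two costs balance at $K\approx\varepsilon^{-2/3}$.

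*Proof.* Let $\delta=c_0\varepsilon$, where $c_0\le1$ is a small constant. By Lemma 2.5, rounding a prompt toward zero on the $\delta$-grid preserves any sequence that it generates stably. Hence $N_m(n,\varepsilon)\le(1+2r/\delta)^{dm}$. This is the counting argument of Meyer et al.

It remains to prove the bound $C\varepsilon^{-2/3}L$. For masked attention it follows from Theorem 4.3, which is proved independently. Assume that attention is unmasked, and fix a prompt $\mathbf X$ that stably generates $\mathbf t$. Set $K=\lceil\delta^{-2/3}\rceil$.

**Step 1: The Contribution of One Prompt Column.** For $0\le j<n$ and $i\in[m]$, put
$$\lambda_j=\frac m{m+j},\qquad\mathbf u_i^j=\lambda_j\,\phi(\mathbf x_i,\mathbf S^j).$$
Note that $\lambda_j-\lambda_{j+1}=\lambda_j/(m+j+1)$. Lemma 2.3(a) and (1) give, for each $a\in\mathcal I$,
$$
|u_{i,a}^{j+1}-u_{i,a}^j|
\le(\lambda_j-\lambda_{j+1})\,\omega_a+\lambda_j\omega_a\frac{C}{m+j+1}
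\le C\omega_a(\lambda_j-\lambda_{j+1}).\tag{2}
$$

**Step 2: Sampling.** Draw a multiset $\mathcal K$ of $K$ independent uniform indices from $[m]$, and define
$$\mathbf R^j=\frac1m\sum_{i=1}^m\mathbf u_i^j-\frac1K\sum_{i\in\mathcal K}\mathbf u_i^j.$$
The vectors $\mathbf u_i^j$ use the true states, so they do not depend on $\mathcal K$. A mean of $K$ independent variables bounded by $b$ has expected absolute deviation at most $b/\sqrt K$. Hence
$$\mathbb E|R_a^0|\le\frac{\omega_a}{\sqrt K},\qquad\mathbb E|R_a^{j+1}-R_a^j|\le\frac{C\omega_a(\lambda_j-\lambda_{j+1})}{\sqrt K}.$$
The sum over $j$ telescopes, and $\sum_a\omega_a<\infty$. We can therefore fix $\mathcal K$ such that
$$\sum_{a\in\mathcal I}\Big(|R_a^0|+\sum_{j=0}^{n-2}|R_a^{j+1}-R_a^j|\Big)\le\frac C{\sqrt K}.\tag{3}$$
By Lemma 2.3(a) and (2), we also have
$$|R_a^j|\le2\omega_a,\qquad\|\mathbf R^j-\mathbf R^{j'}\|\le C|\lambda_j-\lambda_{j'}|.\tag{4}$$

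**Step 3: Tracking the Sampling Error.** Call $\lfloor(1-\lambda_j)/\delta\rfloor$ the *epoch* of step $j$. There are at most $1+1/\delta$ epochs, whatever the value of $n$.

Start with $\hat{\mathbf R}=0$. At the first step $j$ of each nonempty epoch, do the following for every $a$: while $|R_a^j-\hat R_a|\ge\delta$, move $\hat R_a$ by $\delta$ toward $R_a^j$. Let $\hat{\mathbf R}^j$ be the value of $\hat{\mathbf R}$ after the moves of the epoch of $j$. By (4),
$$\|\mathbf R^j-\hat{\mathbf R}^j\|\le C\delta\qquad\text{for all }j.\tag{5}$$

Each move lowers $|R_a^j-\hat R_a|$ by exactly $\delta$. This quantity starts at $|R_a^0|$ and can increase only through the variation of $R_a^j$. By (3), the total number of moves is at most $C/(\delta\sqrt K)\le C\delta^{-2/3}$.

A coordinate $a$ can be moved only if $2\omega_a\ge\delta$. These coordinates form a fixed set of size at most $C/\delta$. A move is described by its epoch, coordinate and sign, so there are at most $C/\delta^2$ possible moves.

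**Step 4: Recovering the Sequence.** The *code* of $\mathbf t$ consists of $t_1$, the list of moves, and the sampled columns rounded to the $\delta$-grid, denoted by $\hat{\mathbf x}_i$. We show that the code determines $\mathbf t$.

Suppose that $t_1,\dots,t_j$ are known, with $1\le j<n$. Since $m$ is fixed, we know $\mathbf x_{m+1},\dots,\mathbf x_{m+j}$ and the map
$$
\hat\Psi_j(\mathbf S)=\frac{\lambda_j}K\sum_{i\in\mathcal K}\phi(\hat{\mathbf x}_i,\mathbf S)+\hat{\mathbf R}^j+\frac1{m+j}\sum_{i=m+1}^{m+j}\phi(\mathbf x_i,\mathbf S).
$$
This map is triangular. It is $C$-Lipschitz because the coefficients of its $\phi$ terms sum to one. Let $\hat{\mathbf S}^j$ be its fixed point.

By Lemma 2.3(c) and the definition of $\mathbf R^j$, the true state satisfies
$$
\mathbf S^j=\frac{\lambda_j}K\sum_{i\in\mathcal K}\phi(\mathbf x_i,\mathbf S^j)+\mathbf R^j+\frac1{m+j}\sum_{i=m+1}^{m+j}\phi(\mathbf x_i,\mathbf S^j).
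$$
With (5), this gives $\|\mathbf S^j-\hat\Psi_j(\mathbf S^j)\|\le C\delta$. Lemma 2.4 then yields $\|\hat{\mathbf S}^j-\mathbf S^j\|\le C\delta$. None of these constants depends on $c_0$, so for small $c_0$,
$$\|G(\mathbf x_{m+j},\hat{\mathbf S}^j)-\mathbf z_j\|\le C\delta<\varepsilon/2.$$
By Definition 3.1, the cell containing $G(\mathbf x_{m+j},\hat{\mathbf S}^j)$ is $\mathcal E_{t_{j+1}}$. This recovers $t_{j+1}$.

**Step 5: Conclusion.** The number of codes is at most
$$|\mathcal V|\,(C/\delta)^{dK}\,(C/\delta^2)^{C\delta^{-2/3}},$$
and its logarithm is $O(\varepsilon^{-2/3}L)$. ∎

**Corollary 4.2.** Let $n^\star=C\min\{m,\varepsilon^{-2/3}\}L/\ln|\mathcal V|$. The proportion of sequences of length $n$ that are stably accessible with prompt length $m$ is at most $|\mathcal V|^{n^\star-n}$.

*Proof.* Divide the bound on $N_m(n,\varepsilon)$ by $|\mathcal V|^n$. ∎

### 4.2 Masked Attention

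Under a mask, generated tokens do not affect the prompt columns. One state then summarizes the prompt for the entire generation.

**Theorem 4.3.** For every masked transformer with key dimension $s$, and all $m$, $n$ and $\varepsilon$,
$$\ln N_m(n,\varepsilon)\le C\,\frac{L^{s+1}}{(\ln L)^s}.$$

*Proof.* Let $\delta=c_0\varepsilon$. Encode a stably generated sequence by $t_1$ and the integers $\lfloor S_a^0/\delta\rfloor$ for $a\in\mathcal I_\delta$. There are at most $|\mathcal V|(C/\delta)^{|\mathcal I_\delta|}$ codes, so it suffices to show that the code determines the sequence.

Suppose that $(\mathbf X,\mathbf t)$ and $(\mathbf X',\mathbf t')$ have the same code, and that $\mathbf t$ and $\mathbf t'$ agree up to position $j\ge1$. For $i\le j$, Lemma 2.3(c) gives
$$\mathbf S^i=\frac m{m+i}\mathbf S^0+\frac1{m+i}\sum_{b=1}^i\phi(\mathbf x_{m+b},\mathbf S^b),$$
and likewise for the states $\mathbf S'^i$ of the second generation. Let $\Delta_\ell$ be the maximum of $|S_a^i-S_a'^i|$ over $i\le j$ and over $a\in\mathcal I_\delta$ in the first $\ell$ layers.

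Properties (a), (b) and (d) give $\Delta_\ell\le C(\delta+\Delta_{\ell-1})$, with $\Delta_0=0$. Hence $\Delta_l\le C\delta$. By (a) and (d), the two final embeddings differ by at most $C\delta$, which is below $\varepsilon/2$ for small $c_0$. So $t_{j+1}=t'_{j+1}$, and $\mathbf t=\mathbf t'$ by induction. ∎

### 4.3 Arbitrary Prompt Length

**Theorem 4.4.** For every transformer without positional encodings, and all $n$ and $\varepsilon$,
$$\ln N(n,\varepsilon)\le C\varepsilon^{-2/3}\ln(1/\varepsilon).$$
If attention is masked, then $\ln N(n,\varepsilon)\le CL^{s+1}/(\ln L)^s$.

*Proof.* Let $\mathbf t$ be stably generated from a prompt of length $m>C_1/\varepsilon$, where $C_1$ is a large constant. Suppose that $t_i=t_j$ with $1\le i<j<n$ and $j-i\le|\mathcal V|$. Then $\mathbf x_{m+i}=\mathbf x_{m+j}$, and (1) gives
$$\|\mathbf z_i-\mathbf z_j\|\le C|\mathcal V|/m<\varepsilon/2.$$
Hence $t_{i+1}=t_{j+1}$.

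If $n>|\mathcal V|$, two of the first $|\mathcal V|+1$ tokens coincide. Repeating the implication shows that these tokens determine $\mathbf t$. Therefore
$$N(n,\varepsilon)\le|\mathcal V|^{|\mathcal V|+1}+\sum_{m\le C_1/\varepsilon}N_m(n,\varepsilon).$$
Apply Theorem 4.1 or Theorem 4.3. ∎

**Remark 4.5 (Positional Encodings).** With positional encodings, a union over all $m\le m_{\max}$ adds $\ln m_{\max}$ to the bounds of Theorems 4.1 and 4.3. Some dependence on $m_{\max}$ is necessary: bounded encodings can spell out every finite string, and the prompt length then selects one.

**Remark 4.6 (An Explicit Bound under Wasserstein Stability).** The periodicity argument also gives a bound free of the weights. Assume that there are no positional encodings and that all input columns lie in $B(0,r)$. Suppose that each greedy choice is unchanged when the context is replaced by one with the same last column and an empirical measure within $W_q$-distance $\varepsilon$.

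Appending at most $|\mathcal V|$ columns to $M$ columns moves the measure by at most $2r(|\mathcal V|/M)^{1/q}$. The implication above therefore holds from step $J=\lceil|\mathcal V|(2r/\varepsilon)^q\rceil$ onward. So there are at most $|\mathcal V|^{J+|\mathcal V|}$ such sequences of any given length.

### 4.4 Precision on the Prompt Only

We now return to the original definition, with no condition on the final embeddings. We use the following consequence of the o-minimality of the real exponential field (Wilkie, 1996) and the VC density bound for o-minimal structures (Aschenbrenner et al., 2016).

> If $A\subset\mathbb R^D\times\mathbb R^{D'}$ is first-order definable with parameters in $(\mathbb R,+,\times,<,\exp)$, then there is $C_A$ with the following property. For every nonempty finite $P\subset\mathbb R^{D'}$, at most $C_A|P|^D$ distinct sets $\{p\in P:(x,p)\in A\}$ arise as $x$ ranges over $\mathbb R^D$.

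**Theorem 4.7.** Consider a plain transformer with semialgebraic normalization, such as RMSNorm or LayerNorm.

1. In exact arithmetic, the prompts in $\mathbb R^{d\times m}$ generate at most $C_m\,n^{|\mathcal V|dm}$ sequences of length $n$.
2. Over all prompt lengths, at most $C_\varepsilon\,n^{|\mathcal V|(1+4r/\varepsilon)^d}$ sequences of length $n$ are accessible in the sense of Meyer et al.

The constants do not depend on $n$. In both cases the proportion of such sequences is at most $|\mathcal V|^{-n+O(\ln n)}$, where the implied constant depends on $m$ or $\varepsilon$.

*Proof.* After the first step, the next token depends only on the prompt, the last token $t$, and the vector $\mathbf c\in\{0,\dots,n-1\}^{\mathcal V}$ of counts of generated tokens. Treat these counts as real weights in the attention sums. The relation "the next token is $t'$" is then definable in $(\mathbf X;\mathbf c,t,t')$ by one formula independent of $n$.

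There are at most $|\mathcal V|^2n^{|\mathcal V|}$ triples $(\mathbf c,t,t')$. The output is determined by $t_1$ and the set of triples that satisfy the relation. The quoted bound with $D=dm$ proves the first claim.

For the second, each ball of prompts of radius $\varepsilon/2$ contains a prompt with columns in $(\varepsilon/2)\mathbb Z^d\cap B(0,r)$. This grid has $D\le(1+4r/\varepsilon)^d$ points. After the first step, such a prompt matters only through its vector of multiplicities in $\mathbb R^D$. Repeat the argument with this vector in place of $\mathbf X$. The formula is now also independent of $m$. ∎

**Remark 4.8 (Growth in $n$ Is Necessary).** Let $d=2$ and $r=3$, let $\operatorname{Norm}$ clip coordinates to $[-1,1]$, and embed two tokens $\pm$ as $(\pm2,0)$. One uniform head adds the mean of the clipped first coordinates to the second coordinate. The model outputs $-$ exactly when the result is positive.

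Every prompt within $\varepsilon/2$ of $m$ copies of $(2,0)$ generates $m$ minus signs followed by a plus sign. So at least $n$ sequences of length $n$ are accessible in the original sense.

## 5 Tightness of the Bounds

Theorem 4.1 allows linear growth in $m$ up to about $\varepsilon^{-2/3}$. This growth can indeed last almost that long.

**Theorem 5.1.** For every $\theta\in(0,2/3)$, there are constants $c,m_0>0$ and a plain two-layer transformer with RMSNorm such that
$$N_m(n,\varepsilon)\ge2^n,\qquad n=\lfloor cm\rfloor,$$
for every power of two $m$ with $m_0\le m\le\varepsilon^{-\theta}$. If bounded positional encodings are allowed, then for any given vocabulary one can obtain $N_m(n,\varepsilon)=|\mathcal V|^n$ in the same range.

The transformer depends on $\theta$, but not on $m$ or $\varepsilon$. In the construction, given in Appendix B, the generated tokens trace a walk through a grid. The prompt stores a ReLU network that maps each visited point to the next token.

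**Corollary 5.2.** The exponent $2/3$ cannot be lowered in Theorem 4.1, Corollary 4.2 or Theorem 4.4.

*Proof.* Take the largest power of two $m\le\varepsilon^{-\theta}$, so that $n\ge c'\varepsilon^{-\theta}$ for small $\varepsilon$. The first part of Theorem 5.1 gives $\ln N(n,\varepsilon)\ge\ln N_m(n,\varepsilon)\ge n\ln2$. The second makes every sequence of length $n$ stably accessible. Both hold for every $\theta<2/3$. ∎

The masked bound is attained up to its constant, as shown in Appendix C.

**Theorem 5.3.** For every $s\ge1$, there is a one-layer, one-head masked transformer with key dimension $s$, RMSNorm and bounded positional encodings such that, for all small $\varepsilon$,
$$\sup_{m,n}\ln N_m(n,\varepsilon)\ge c\,\frac{L^{s+1}}{(\ln L)^s}.$$

## 6 Conclusion

A transformer can stably generate far fewer sequences than a count of its distinguishable prompts suggests. For unmasked attention, the optimal exponent of $1/\varepsilon$ in the logarithm of this number is $2/3$, and the upper bound holds in every dimension and at every depth. For masked attention, the dependence is polylogarithmic. Both bounds are uniform in the output length.

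## 7 Future Work

We do not know whether the logarithm in Theorem 4.4 can be removed, or whether one fixed transformer attains the exponent $2/3$. It also remains open whether the rate of Theorem 5.3 is attained without positional encodings. For applications, the main task is to replace our worst-case constants by quantities measurable on a trained model.

## References

- Ahvonen, V., Heiman, D., Kuusisto, A., Moreno, M., and Selin, M. Encoder-decoder transformers: Logical characterizations and periodicity. arXiv:2605.07705, 2026.
- Alman, J. and Song, Z. Fast attention requires bounded entries. *NeurIPS*, 2023.
- Aschenbrenner, M., Dolich, A., Haskell, D., Macpherson, D., and Starchenko, S. Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. Amer. Math. Soc.* 368, 2016.
- Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39, 1993.
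- Dooley, G., Yang, A., Zhu, Y. J., Chiang, D., Cholak, P., and Pillay, A. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
- Hahn, M. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
- Hanneke, S., Mehalel, I., and Moran, S. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- He, J. and Yu, D. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.
- Izzo, Z., Nichani, E., and Lee, J. D. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.
- Kolmogorov, A. N. and Tikhomirov, V. M. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
- Kuratov, Y., Arkhipov, M., Bulatov, A., and Burtsev, M. Cramming 1568 tokens into a single vector and back again. *ACL*, 2025.
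- Liberty, E., Andoni, A., and Kleiner, E. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- Meyer, M., Michelessa, M., Chaux, C., and Tan, V. Y. F. Memory limitations of prompt tuning in transformers. arXiv:2509.00421, 2025.
- Meyer, M., Michelessa, M., Chaux, C., and Tan, V. Y. F. How many different outputs can a transformer generate? *ICML*, 2026. arXiv:2605.22223.
- Pasten, H., Urrutia, F., Jimenez, H., Calderon, C. B., Rojas, C., and Kozachinskiy, A. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606, 2025.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
- Yu, L., Liu, S., Jin, G., Li, X., and Gao, X.-S. On the capability and limitation of hard prompt. arXiv:2609.32302, 2026.

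## A The Moment Representation

*Proof of Lemma 2.3.* Since $\operatorname{Norm}$ is bounded, we can rescale the weight matrices, without changing the model, so that always $\|\mathbf k\|\le1/2$ and $\|\mathbf v\|\le1$. After rescaling, $\|\mathbf q\|_1\le\rho$ for some constant $\rho$. Set $v_0=1$.

Let $\mathcal I$ consist of the tuples $a=(\ell,h,\alpha,b)$, where $\ell$ is a layer, $h$ is a head, $\alpha\in\mathbb Z_{\ge0}^s$ is a multi-index and $0\le b\le s'$. For a state $\mathbf S$ and a head $(\ell,h)$, define
$$T_b(\mathbf q,\mathbf S)=\sum_\alpha\frac{\mathbf q^\alpha}{\alpha!}\operatorname{clip}(S_{\ell,h,\alpha,b}),$$
where $\operatorname{clip}$ is the projection onto $[-1,1]$. On $\|\mathbf q\|_1\le\rho$, the function $T_b$ and its first partial derivatives in $\mathbf q$ are bounded by $e^\rho$. It is also $e^\rho$-Lipschitz in $\mathbf S$.

Put $\mathbf y^0(\mathbf x,\mathbf S)=\mathbf x$. Obtain $\mathbf y^\ell$ from $\mathbf y^{\ell-1}$ as in Definition 2.1, with each attention quotient replaced by
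$$\frac{(T_1,\dots,T_{s'})}{\max(T_0,e^{-\rho})}.$$
By induction, each $\mathbf y^\ell$ is Lipschitz in $(\mathbf x,\mathbf S)$. Define
$$G=\mathbf y^l,\qquad\phi_{\ell,h,\alpha,b}(\mathbf x,\mathbf S)=\mathbf k^\alpha v_b,$$
where $\mathbf k$ and $\mathbf v$ are the key and value of $\mathbf y^{\ell-1}(\mathbf x,\mathbf S)$ in head $(\ell,h)$. Property (b) is immediate.

For (a), this coordinate is bounded by $2^{-|\alpha|}$ and has Lipschitz constant at most $C(1+|\alpha|)2^{-|\alpha|}$. So we may take $\omega_a=C(2/3)^{|\alpha|}$, which is summable.

For (c), triangularity determines the solution layer by layer. Suppose that the vectors $\mathbf y^{\ell-1}(\mathbf x_j,\mathbf S_j)$ are the true inputs of layer $\ell$. Then layer $\ell$ of $\mathbf S_i$ consists of the true averages of $\mathbf k_j^\alpha v_{j,b}$ over $J_i$. These lie in $[-1,1]$, so the exponential series gives
$$T_b(\mathbf q,\mathbf S_i)=\frac1{|J_i|}\sum_{j\in J_i}e^{\langle\mathbf q,\mathbf k_j\rangle}v_{j,b}.$$
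In particular $T_0\ge e^{-\rho}$. Hence $\mathbf y^\ell(\mathbf x_i,\mathbf S_i)$ is the true output of layer $\ell$.

For (d), choose the least $g\ge0$ with $2\sum_{j>g}\rho^j/j!\le\delta$. Stirling's formula gives $g=O(\ln(1/\delta)/\ln\ln(1/\delta))$. The set $\mathcal I_\delta=\{a:|\alpha|\le g\}$ has $O((g+1)^s)$ elements. Changing $\mathbf S$ outside it changes each $T_b(\mathbf q,\mathbf S)$ by at most $\delta$, uniformly in $\mathbf q$. These errors propagate through $l$ Lipschitz layers, giving the bound $C\delta$. ∎

## B The Lower Bound for Unmasked Attention

### B.1 Interpolation on a Grid

**Lemma B.1.** Let $\mathbf c_0,\dots,\mathbf c_{n-1}\in\mathbb Z^\kappa$ be distinct, with $\|\mathbf c_j\|_1\le H$ and $H\ge1$. Let $m\ge4(n|\mathcal V|+1)$ be even, and put $A=90H|\mathcal V|\sqrt n$. For every $\mathbf t\in\mathcal V^n$, there are $m/2$ tuples
$$(\mathbf w_i,b_i,\nu_i,\sigma_i)\in[-\tfrac12,\tfrac12]^\kappa\times[-H,H]\times\mathcal V\times\{\pm1\}$$
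such that
$$\sum_{i=1}^{m/2}\sigma_i\big(\langle\mathbf w_i,\mathbf c_j\rangle-b_i\big)_+\,\mathbf e_{\nu_i}=\frac m{4A}\,\mathbf e_{t_{j+1}}\qquad(0\le j<n).\tag{6}$$

*Proof.* Each admissible tuple defines an *atom*: the $|\mathcal V|\times n$ matrix with columns $\sigma(\langle\mathbf w,\mathbf c_j\rangle-b)_+\mathbf e_\nu$. The set of atoms is compact and symmetric. It is closed under multiplication by numbers in $[0,1]$, since we may scale $(\mathbf w,b)$.

Fix $\nu\in\mathcal V$, and put $f_j=\mathbf 1\{t_{j+1}=\nu\}$ and $\hat f(\mathbf w)=\sum_jf_je^{-2\pi\mathrm i\langle\mathbf w,\mathbf c_j\rangle}$. Fourier inversion and Parseval's identity on $[-\frac12,\frac12]^\kappa$ give
$$f_j=\int|\hat f(\mathbf w)|\cos\big(2\pi\langle\mathbf w,\mathbf c_j\rangle+\arg\hat f(\mathbf w)\big)\,\mathrm d\mathbf w,\qquad\int|\hat f|\le\sqrt n.$$
For $\psi(u)=\cos(2\pi u+\vartheta)$ and $|u|\le H$, Taylor's formula reads
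$$\psi(u)=\psi(-H)+\psi'(-H)(u+H)_++\int_{-H}^H\psi''(b)(u-b)_+\,\mathrm db.$$
The constant function corresponds to $\mathbf w=0$ and $b=-1$. The coefficients in this formula have total absolute mass at most $1+2\pi+8\pi^2H\le90H$.

Summing over $\nu$, the matrix $\mathbf T=[\mathbf e_{t_1},\dots,\mathbf e_{t_n}]$ is an integral of atoms against a positive measure of mass at most $A$. So $\mathbf T/A$ lies in their convex hull, which is compact and contains $0$. By Carathéodory's theorem, it is a convex combination of at most $n|\mathcal V|+1$ atoms, with weights $\gamma_i>0$.

Multiply this combination by $m/4$, and split its $i$-th term into $\lceil m\gamma_i/4\rceil$ equal parts. Each part is an atom, and there are at most $m/4+n|\mathcal V|+1\le m/2$ parts. Pad with zero atoms. ∎

### B.2 Proof of Theorem 5.1

Choose an integer $\kappa\ge7$ with $3/2+1/\kappa<1/\theta$. Let $\Sigma=\{\pm\mathbf e_1,\dots,\pm\mathbf e_\kappa\}$ be the set of unit steps in $\mathbb Z^\kappa$.

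**Step 1: The Walk.** For a power of two $m$, put $p=\lceil m^{1/\kappa}\rceil$. The grid $\{0,\dots,p\}^\kappa$ has a Hamiltonian path from the origin, obtained inductively by traversing consecutive slices in opposite directions. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m\in\Sigma$ be its first $m$ steps, and let $\mathbf c_j=\sum_{i\le j}\boldsymbol\xi_i$.

Set $H=\kappa p$ and $n=\lfloor m/(8|\mathcal V|)\rfloor$. For large $m$, we have $H\le m/4$, and Lemma B.1 applies to $\mathbf c_0,\dots,\mathbf c_{n-1}$.

**Step 2: The Input Columns.** A column has a key block and a query block, both indexed by $\Sigma\cup\{0\}$. It also has a gate block $\mathbf g$ indexed by $\mathcal V\times\{\pm1\}$, blocks $\mathbf h,\mathbf o\in\mathbb R^{\mathcal V}$, a flag, a scratch coordinate $\zeta$ and a padding coordinate. We use three kinds of input columns, in which unspecified entries are zero.

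- A *step column* for $\boldsymbol\xi\in\Sigma$ has key $\mathbf e_{\boldsymbol\xi}$.
- A *flag column* has flag $1$.
- A *memory column* for $(\mathbf w,b,\nu,\sigma)$ has key $\mathbf e_0$. Its query has entry $\ln(1+\langle\mathbf w,\boldsymbol\xi\rangle)$ at $\boldsymbol\xi$ and entry $\ln(1-2b/m)$ at $0$. Its gate is $0$ at $(\nu,\sigma)$ and $1$ elsewhere.

All these entries lie in $[-1,1]$. Choose the padding so that every input column has squared Euclidean norm $d$, and take $r=\sqrt d+1$.

Multiply every matrix applied to the output of RMSNorm by $\sqrt{1+\eta}$. Normalization then acts as the identity on input columns. On a column of squared norm $d+\beta$, with $\beta\ge0$, it acts as a positive scalar $1+O(\beta)$.

The prompt consists of $m/2$ flag columns and the $m/2$ memory columns given by Lemma B.1 for $\mathbf t$. Suppose for now that the $i$-th generated column is the step column for $\boldsymbol\xi_i$. Fix $0\le j<n$, and put $M=m+j\le2m$.

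**Step 3: The First Layer.** There are two heads, and both use the flag as their value. The first has zero scores, so it returns $m/(2M)$. The second uses the query and key blocks. We write the first output minus the second to $\zeta$. Step and flag columns have zero queries, so they receive $\zeta=0$.

Consider a memory column, and put $u=\langle\mathbf w,\mathbf c_j\rangle-b$. In its second head, the flag, memory and step columns contribute $m/2$, $m/2-b$ and $j+\langle\mathbf w,\mathbf c_j\rangle$ to the denominator, respectively. The denominator is therefore $M+u$. Since $|u|\le2H\le M/2$,
$$\zeta=\frac m{2M}-\frac m{2(M+u)}=\frac{mu}{2M^2}+O\Big(\frac{H^2}{m^2}\Big),\qquad|\zeta|\le\frac{2H}m\le\frac12.\tag{7}$$

The MLP writes $(\zeta-g_{\nu',1})_+-(\zeta-g_{\nu',-1})_+$ to coordinate $\nu'$ of $\mathbf h$, up to the normalization factor. A memory column thus receives $\mathbf h=\sigma\zeta_+(1+O(\zeta^2))\,\mathbf e_\nu$. All other columns receive $\mathbf h=0$.

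**Step 4: The Second Layer.** One head with zero scores writes the average of the normalized $\mathbf h$ blocks to $\mathbf o$. The MLP is zero, and $\mathbf F$ reads $\mathbf o$. Normalization contributes another factor $1+O(\zeta^2)$ to each term. By (6) and (7), the logits are
$$
\mathbf o=\frac m{2M^3}\sum_{i=1}^{m/2}\sigma_i\big(\langle\mathbf w_i,\mathbf c_j\rangle-b_i\big)_+\mathbf e_{\nu_i}+O\Big(\frac{H^2}{m^2}\Big)
=\frac{m^2}{8AM^3}\,\mathbf e_{t_{j+1}}+O\Big(\frac{H^2}{m^2}\Big).
$$
The leading coefficient is at least $1/(64Am)\ge c\,m^{-3/2-1/\kappa}$. The error is $O(m^{-2+2/\kappa})$, which is of smaller order because $\kappa\ge7$.

For large $m$, the logit of $t_{j+1}$ therefore exceeds all others by at least $m^{-1/\theta}\ge\varepsilon$. Since the logits are coordinates of $\mathbf z_j$, we obtain $B(\mathbf z_j,\varepsilon/2)\subset\mathcal E_{t_{j+1}}$. None of the weights depends on $m$ or $\varepsilon$.

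**Step 5: Supplying the Steps.** For the plain transformer, take $\mathcal V=\Sigma\times\{0,1\}$, and embed both tokens $(\boldsymbol\xi,0)$ and $(\boldsymbol\xi,1)$ as the step column for $\boldsymbol\xi$. The supposition of Step 2 holds for the $2^n$ sequences whose first components are $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$.

For an arbitrary vocabulary, take $\mathbf E=0$. For each power of two $m$ and each $j\in[m]$, let $\mathbf p_{m+j}$ be the step column for the $j$-th step of the walk associated with $m$. The ranges $(m,2m]$ are disjoint, so this defines one bounded positional encoding. The supposition now holds for every $\mathbf t\in\mathcal V^n$. ∎

## C The Lower Bound for Masked Attention

*Proof of Theorem 5.3.* For an integer $g\ge2$, let $\Gamma=\{0,\frac1g,\dots,\frac{g-1}g\}^s$ and $Q=(3g^2)^{gs}$.

**Step 1: Interpolation.** The matrix $(e^{\langle\mathbf q,\mathbf k\rangle})_{\mathbf q,\mathbf k\in\Gamma}$ is the $s$-fold tensor power of the Vandermonde matrix with nodes $e^{a/g^2}$, $0\le a<g$. These nodes lie in $[1,2]$ and are at least $g^{-2}$ apart. By Lagrange's formula, the entries of the inverse Vandermonde matrix are at most $(3g^2)^{g-1}$ in absolute value. The inverse of the tensor power thus has absolute row sums at most $Q$.

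Hence, for every $\boldsymbol\beta\in[Q]^\Gamma$, there are values $v_{\mathbf k}\in[-1,1]$ such that
$$\sum_{\mathbf k\in\Gamma}e^{\langle\mathbf q,\mathbf k\rangle}v_{\mathbf k}=\frac{\beta_{\mathbf q}}{Q^2}\qquad(\mathbf q\in\Gamma).$$

**Step 2: The Model and the Prompt.** Columns have key and query blocks in $\mathbb R^s$, a scalar value, an output coordinate $o$ and a padding coordinate. Unspecified entries are zero, and padding neutralizes RMSNorm as in Appendix B.2. The head adds its output to $o$. The MLP and $\mathbf E$ are zero, and the two logits are $o$ and $-o$.

The prompt has length $m=Q^2$. For each $\mathbf k\in\Gamma$, it has one column with key $\mathbf k$ and value $v_{\mathbf k}$. Its other columns are zero apart from padding, except that the last has $o=1$. At the first step, $o\ge1-g^s/Q^2\ge1/2$, so the first token is stable.

**Step 3: Reading the Prompt.** Index the next $g^sQ$ positions by the pairs $(\mathbf q,i)\in\Gamma\times[Q]$. The encoding of position $(\mathbf q,i)$ has query $\mathbf q$ and
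$$o=-\frac{i-1/2}{Q^2Z},$$
where $Z\in[1,2e^sQ^2]$ is the attention denominator at that position. This denominator does not depend on $\boldsymbol\beta$. The positions used lie in $(Q^2,2Q^2]$, and these ranges are disjoint for different $g$. So one bounded encoding serves every $g$.

After attention, position $(\mathbf q,i)$ has
$$o=\frac{\beta_{\mathbf q}-i+1/2}{Q^2Z},\qquad|o|\ge\frac1{4e^sQ^4}.$$
The signs of these outputs determine $\boldsymbol\beta$. Thus $Q^{g^s}$ sequences of length $g^sQ+1$ are stably accessible whenever $2e^sQ^4\le1/\varepsilon$.

Take the largest $g$ satisfying this inequality. Then $\ln Q=\Theta(L)$ and $g=\Theta(L/\ln L)$, so $g^s\ln Q\ge cL^{s+1}/(\ln L)^s$. ∎
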